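\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{proposition}{{\bf Proposition}}
\newtheorem{assumption}{Assumption}
\newcommand{\WF}{\mathcal{WF}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\lest}{\le^{st}}

\begin{document}

\title{Pathwise Optimality of Water-Filling in Coded Data Clusters with Random Placement and Log-Concave Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a data cluster, an erasure-coded file can be read from several different sets of servers. The water-filling policy reads from the least loaded ones. With blocks of constant service time, this is known to give the most balanced workloads after a single request and to outperform random delivery. We ask whether it is the best policy over time when service times are random.

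We consider identical FCFS servers, arbitrary arrival times and linear codes, and i.i.d.\ block service times. The blocks of each requested file lie on distinct, uniformly chosen servers. We show that water-filling is pathwise optimal in all such systems if and only if the service time distribution is log-concave. Pathwise optimality means that, under a suitable coupling, no non-anticipative policy has delivered more blocks of the first $n$ requests by time $t$, for any $n$ and $t$. The coupling also orders workloads, convex costs of block delays, and in-order file delays. It shows that, for these criteria, MDS codes are optimal and extra redundancy never hurts. Without log-concavity, the comparison can fail even in expectation, with three servers and two replicas. For any distribution, however, the expected shortfall in delivered blocks is bounded independently of the number of servers, provided code lengths and the number of requests per server are bounded.
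\end{abstract}

\section{Introduction}

Large storage systems cut files into chunks, encode the chunks into blocks, and spread the blocks over many servers. Redundancy gives each read request a choice of servers. The natural rule is to use those with the least unfinished work. For coded files this is the water-filling policy ($\WF$) studied by Shah, Bouillard and Baccelli \cite{SBB17}. For a single chunk with $d$ replicas it is least-workload routing among $d$ random servers, which is equivalent to redundancy with cancellation on start \cite{HvH18}.

To see why the optimality of this rule is not obvious, compare the workload vectors $(1,1)$ and $(0,2)$. The first is more balanced. After a block of length $10$ joins the shorter queue, they become $(11,1)$ and $(10,2)$, and the order is reversed. Balance is thus not preserved by the dynamics. Accordingly, \cite{SBB17} proves that $\WF$ is optimal for one request, while over time it compares $\WF$ with workload-oblivious delivery, which amounts to storing no redundancy.

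Can another workload-aware policy do better than $\WF$? Does a further parity block always help? Do the answers depend on the service time distribution? We address these questions for clusters with any finite number of servers.

\underline{Contributions:} We use the model of \cite{SBB17} in the regime where no server holds two blocks of a file, and we allow general codes and random service times.

{\em Dissemination policy:} The blocks of each requested file lie on distinct servers chosen uniformly at random.

{\em Coding policy:} Each file may have its own size and its own linear code.

{\em Delivery policy:} Servers are chosen when a request arrives. The choice may use all workloads and all future arrival times, but neither future placements nor the service times of unassigned blocks. Service times are i.i.d.

Our results are as follows.
\begin{enumerate}
\item If service times are log-concave, $\WF$ can be coupled with any policy so that, for all $n$ and $t$ at once, it has delivered at least as many blocks of the first $n$ requests by time $t$ (Theorem~\ref{thm:main}). This covers constant, uniform, exponential and Erlang times. It also covers the shifted exponential times used to model cloud storage \cite{LiK14}.
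\item Under the same assumption, $\WF$ minimizes workloads, convex costs of block delays, and in-order file delays. These criteria improve with redundancy, and MDS codes are best among linear codes of given length and dimension (Corollaries~\ref{cor:metrics} and~\ref{cor:codes}).
\item Log-concavity is necessary for this pathwise comparison (Theorem~\ref{thm:converse}). Without it, choosing the less loaded of two random servers need not even minimize the expected number of requests that wait beyond a deadline (Theorem~\ref{thm:counter}).
\item For every distribution, with $m$ servers, bounded code lengths and $O(m)$ requests, no policy delivers more than $O(1)$ additional blocks in expectation by a given time (Theorem~\ref{thm:general}).
\end{enumerate}

\underline{Related Work:} When each job is a single task that any server can handle, least-workload routing is the FCFS multi-server queue. Its optimality for general i.i.d.\ service times was established by Foss \cite{Fos80}; see also \cite{Dal87,FoC01}. The interchange argument there relies on the next job being able to use the server that the current job passed over. Random placement removes this possibility, and Theorem~\ref{thm:counter} shows that the obstacle is real.

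With randomly restricted choices, exact comparisons are known for integer-valued loads. Greedy allocation of unit balls is optimal \cite{ABK99}, and majorization results exist for its batch version \cite{Par12}. Shortest-queue routing with exponential service improves with the number of choices \cite{Tur98}. For weighted balls, majorization is known not to be preserved \cite{BFH08}. Sun, Koksal and Shroff \cite{SKS16} obtain optimal and near-optimal replication policies when each task is confined to one of several groups of servers. Systems with overlapping random choices and non-constant service times have mostly been studied as $m\to\infty$ \cite{BLP12,LRS16,HvH18,ShS20}. For instance, \cite{HvH18} shows in that limit, for exponential service, that sampling workloads gives lower mean delay than sampling queue lengths. Corollary~\ref{cor:metrics} gives the corresponding weak inequality for every $m$, every log-concave law and every competing policy.

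Our proof borrows the likelihood ratio interchange of stochastic scheduling \cite{ShY91,ChY93} and Gale's property of greedy bases \cite{Gal68}. It also uses the familiar fact that least-workload routing can be viewed as servers picking requests \cite{HvH18}. The new ingredient is a class of systems closed under both serving the earliest request and moving the earliest free server, together with an induction that alternates between the two.

\underline{Organization:} Section~\ref{sec:model} describes the model. Section~\ref{sec:comp} states the comparison results, and Section~\ref{sec:proof} proves the main one. Section~\ref{sec:general} treats general service times, and Section~\ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\section{System Model}\label{sec:model}

There are $m$ identical FCFS servers. Requests $1,\dots,N$ arrive at times $0\le t_1\le\dots\le t_N$. The file of request $n$ has $k_n$ chunks, encoded by a linear code into $\alpha_n\le m$ blocks. Arrival times, codes and initial workloads are arbitrary and deterministic. Random ones are covered by conditioning, provided they are independent of the placements and service times.

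\begin{assumption}[Random placement]\label{as:place}
The $\alpha_n$ blocks of file $n$ are mapped to servers by a uniformly random injection, independently for each $n$.
\end{assumption}

\begin{assumption}[Service times]\label{as:serv}
Block service times are i.i.d.\ with law $G$ on $(0,\infty)$, and are independent of the placements.
\end{assumption}

Both assumptions are in force throughout. The first is the symmetry assumption of \cite{SBB17}, whose main model has $G$ equal to a point mass. The symbols $\sigma,\sigma'$ denote independent variables with law $G$. We call $G$ {\em log-concave} if it is a point mass or has a density $g$ with $\log g$ concave.

Call a set of servers {\em independent} for request $n$ if each holds a block of the file and these blocks are linearly independent functions of the chunks. This defines a matroid $M_n$ on the servers \cite{Oxl11}. Its {\em bases} are the sets of $k_n$ servers from which the file can be decoded. For an $(\alpha_n,k_n)$ MDS code, any $k_n$ of the $\alpha_n$ holders form a basis.

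A {\em loop} is a server that belongs to no independent set. The {\em contraction} $M/i$ describes what remains to be chosen once server $i$ has been used. Its independent sets are the sets $I\not\ni i$ with $I\cup\{i\}$ independent; if $i$ is a loop, it is simply deleted. Contractions commute, and loops remain loops under contraction.

The {\em free time} $x_i$ of server $i$ is the time at which it finishes the work assigned to it so far. Its workload at the current time $t$ is $(x_i-t)^+$. Giving it a block of request $n$ results in the update
\begin{equation}\label{eq:rec}
x_i\leftarrow (x_i\vee t_n)+\sigma ,
\end{equation}
where $\vee$ denotes the maximum. The block starts at $x_i\vee t_n$ and completes $\sigma$ later. Its {\em delay} is its completion time minus $t_n$.

{\em Delivery policy:} A policy chooses a basis of $M_n$ and gives one block to each of its servers. It may use all arrival times and codes, the placements of requests $1,\dots,n$, the service times of all blocks of earlier requests, and independent randomization.

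{\em Water-filling Policy ($\WF$):} Scan the servers by increasing workload, breaking ties without reference to $M_n$. Keep a server whenever the kept set remains independent. For MDS codes this selects the $k_n$ least loaded holders. Since $\alpha_n\le m$, it coincides with both the water-filling and the batch sampling policies of \cite{SBB17}.

\section{Comparison of Delivery and Coding Policies}\label{sec:comp}

\subsection{Profiles and stochastic order}

\begin{definition}
The {\em profile} of a run is the triple of functions $F=(S,C,R)$ defined as follows. Among the blocks of requests $1,\dots,n$, let $S(n,t)$ count those that start after time $t$, and let $C(n,t)$ count those that complete after time $t$. For $t\ge t_N$, let $R(t)=\sum_i(x_i-t)^+$, where the $x_i$ are the final free times.
\end{definition}

Profiles are ordered pointwise, and smaller is better. A profile is a sum of one term for each start, one for each completion, and one term $\zeta(x_i)$ for each server. Here $\zeta(x)$ is the function $t\mapsto(x-t)^+$ on $[t_N,\infty)$. The following fact is immediate, for starts and for completions alike.

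\smallskip
\noindent(E) {\em Let $n\le n'$ and $a\le a'$. Giving time $a$ to a block of request $n$ and time $a'$ to a block of request $n'$ contributes no more than the opposite assignment.}
\smallskip

We write $F\lest F'$ if $E\Psi(F)\le E\Psi(F')$ for all bounded, measurable, increasing $\Psi$. This order is transitive. It is preserved by mixtures and by adding ordered deterministic terms. Profiles are determined by their values at rational times. Strassen's theorem \cite{KKO77} therefore shows that $F\lest F'$ if and only if the two runs can be coupled so that $F\le F'$ almost surely.

\subsection{Optimality of water-filling}

\begin{theorem}\label{thm:main}
Let $G$ be log-concave. For all $m$, $N$, arrival times, initial workloads and linear codes with $\alpha_n\le m$, and for every policy $\PP$,
$$F^{\WF}\lest F^{\PP}.$$
\end{theorem}

The proof occupies Section~\ref{sec:proof}. We first translate the theorem into usual performance measures. The {\em in-order delay} of request $n$ is the time from $t_n$ until files $1,\dots,n$ have all been delivered.

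\begin{corollary}\label{cor:metrics}
Let $G$ be log-concave. Then $\WF$ and any policy $\PP$ can be coupled so that, almost surely, all of the following are no larger under $\WF$:
\begin{enumerate}
\item the number of blocks in the system, at every time;
\item the in-order delay of every request;
\item the sum over all blocks of $f(\text{delay})$, for every increasing convex $f$;
\item the sum over all servers of $f(\text{workload})$, for every increasing convex $f$, at every time after the last assignment.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Take a coupling with $F^{\WF}\le F^{\PP}$. Let $n(t)$ be the number of arrivals by time $t$. The first quantity is $C(n(t),t)$. The second is $\inf\{t:C(n,t)=0\}-t_n$. For the last two it suffices to take $f(z)=(z-u)^+$ with $u\ge0$. They then equal $\int C(n(t-u),t)\,dt$ and $R(t+u)$, respectively.
\end{IEEEproof}

Item 4 says that the workload vector under $\WF$ is stochastically submajorized by that under $\PP$. Since $N$ is arbitrary, this holds at each time. Likewise, item 3 passes to long-run expected averages.

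We turn to codes. Say that a code {\em dominates} another of the same dimension if the blocks of the latter can be mapped injectively to blocks of the former so that decodable sets go to decodable sets. An $(\alpha,k)$ MDS code dominates every linear code of dimension $k$ and length at most $\alpha$. This includes shorter MDS codes and chunk replication.

\begin{corollary}\label{cor:codes}
Let $G$ be log-concave. Replace the code of each file by a dominating code of length at most $m$. The profile of $\WF$ with the new codes is stochastically no larger than that of any policy with the old codes.
\end{corollary}
\begin{IEEEproof}
The restriction of a uniform injection is uniform. Any policy for the old codes can thus be run with the new codes, using only the image blocks. Apply Theorem~\ref{thm:main}.
\end{IEEEproof}

For single-chunk files, block delays are file delays. Least-workload routing among $d$ random servers thus minimizes every expected total increasing convex delay cost, and this cost is nonincreasing in $d$.

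For larger files, ``in-order'' cannot be removed from item 2. Take free times $(0,1,1)$ and service time $2$. Let a $(3,2)$ MDS file and then a $(3,1)$ file be requested at time $0$. Their delays under $\WF$ are $3$ and $3$. Reserving the idle server for the second file gives $3$ and $2$.

The hypothesis of Theorem~\ref{thm:main} cannot be weakened.

\begin{theorem}\label{thm:converse}
Let $m=N=2$ and $t_1=t_2=0$, with single-chunk files stored on both servers. If $F^{\WF}\lest F^{\PP}$ for all initial workloads and all $\PP$, then $G$ is log-concave.
\end{theorem}

The proof is in the Appendix. The result is consistent with \cite{Fos80,Dal87}, because a profile also records which request each departure belongs to.

\section{Staggered Systems and Proof of Optimality}\label{sec:proof}

Throughout this section $G$ is log-concave. We enlarge the model by letting servers join at different points in the sequence of requests. The key step is to show that the server which joins earlier should be the one with the smaller free time.

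\subsection{Two ways of running a system}

\begin{definition}
A {\em staggered system} $\xi$ gives each server a free time $x_i$ and a {\em release index} $p_i\in\{1,\dots,N+1\}$. Request $n$ can use only the servers in $E_n=\{i:p_i\le n\}$. It has a random matroid $M_n$ on $E_n$, whose law is specified by $\xi$ and is invariant under permutations of $E_n$. These matroids are independent.

Server $i$ is {\em active} if $p_i\le N$. The {\em size} of $\xi$ is $|\xi|=\sum_n|E_n|$. We write $F(\xi)$ for the profile under $\WF$.
\end{definition}

At request $n$, list $E_n$ in scanning order. By symmetry, the matroid induced on the positions of this list is independent of the past, and so is the set of positions that $\WF$ selects. Replacing $x_i$ by $x_i\vee t_n$ at this point does not affect the profile. Hence the law of $F(\xi)$ does not depend on the tie-breaking rule, and we may scan by increasing free time. The law is also unchanged if free times are permuted among servers with the same release index.

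There are two ways to reduce the size of $\xi$.

{\em Request move:} Serve request $n=\min_i p_i\le N$ by $\WF$. Then set $p_i=n+1$ for all $i\in E_n$.

{\em Server move:} Choose an active server $i$. Let $\tau_i$ be the first $n\ge p_i$ such that $i$ is not a loop of $M_n$, with $\tau_i=\infty$ if there is none. If $\tau_i<\infty$, give $i$ a block of request $\tau_i$, as in \eqref{eq:rec}. In either case, contract $i$ in $M_l$ for $p_i\le l\le\min(\tau_i,N)$. Then set $p_i=\min(\tau_i,N)+1$.

The event $\{\tau_i=n\}$ is an intersection of events that each concern one matroid and are invariant under permutations fixing $i$. Given $\tau_i$ and the new service time, what remains is therefore a smaller staggered system. Let $F_i(\xi)$ be the profile obtained by moving server $i$ and then running $\WF$. It includes the block assigned in the move.

\begin{lemma}\label{lem:dual}
If $i$ has the smallest free time among active servers, then $F_i(\xi)$ and $F(\xi)$ have the same law.
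\end{lemma}
\begin{IEEEproof}
Break ties in favor of $i$ until it receives a block. Free times never decrease, so $i$ is scanned first from request $p_i$ until then. It is skipped before request $\tau_i$ and kept at request $\tau_i$. For each of these requests $l$, the rest of the scan is the scan of $M_l/i$.
\end{IEEEproof}

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:mono}
Let $\xi'$ be obtained from $\xi$ by raising one free time from $x$ to $x'$. There is a coupling such that
$$F(\xi)+\zeta(x')-\zeta(x)\le F(\xi').$$
In particular, $F(\xi)\lest F(\xi')$.
\end{lemma}

\subsection{The induction}

Let $\xi^{ij}$ be $\xi$ with the free times of $i$ and $j$ exchanged. We will prove the following statement for every $L$.

\smallskip
\noindent$Q(L)$: {\em If $|\xi|\le L$, $p_i\le p_j$ and $x_i\le x_j$, then $F(\xi)\lest F(\xi^{ij})$.}
\smallskip

We derive three consequences of $Q(L)$, and use the last one to obtain $Q(L+1)$.

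Fix $n\le n'$ with $n\le N$ and $n'\in\{1,\dots,N,\infty\}$. Let $\xi$ have $p_1=n+1$ and $p_2=\min(n',N)+1$. Write $\xi(a,b)$ for this system with $x_1=a$ and $x_2=b$. Define a random profile $H(x,y)$ as follows. Starting from free times $x$ and $y$, server 1 receives a block of request $n$, and server 2 receives a block of request $n'$ (none if $n'=\infty$). Then $\WF$ is run on $\xi$ from the resulting free times. The initial blocks are counted in $H$.

\begin{lemma}\label{lem:pair}
If $Q(L)$ holds, $|\xi|\le L$ and $x\le y$, then $H(x,y)\lest H(y,x)$.
\end{lemma}
\begin{IEEEproof}
First let $n'=\infty$, and use the same $\sigma$ for server 1 on both sides. Its block starts and completes no later in $H(x,y)$. Server 2 is inactive, and contributes $\zeta(y)$ in place of $\zeta(x)$. By Lemma~\ref{lem:mono}, this loss is covered by the gain
$$\zeta\big((y\vee t_n)+\sigma\big)-\zeta\big((x\vee t_n)+\sigma\big)\ge\zeta(y)-\zeta(x).$$
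The inequality follows from convexity and from $\zeta(z\vee t_n)=\zeta(z)$.

Now let $n'\le N$. Let $K(u,v)$ be the profile when the blocks of servers 1 and 2 start at times $u$ and $v$. By Lemma~\ref{lem:mono}, $K$ is stochastically increasing in both arguments. We claim that
\begin{equation}\label{eq:K}
K(u,v)\lest K(v,u)\qquad\text{for }u\le v.
\end{equation}
The two start terms are ordered by (E). Let $\Gamma(a,b)$ be the rest of the profile when the two blocks complete at $a$ and $b$. It consists of two completion terms and $F(\xi(a,b))$. By (E) and $Q(L)$, we have $\Gamma(a,b)\lest\Gamma(b,a)$ for $a\le b$. This proves \eqref{eq:K} when $G$ is a point mass.

Otherwise, on both sides of \eqref{eq:K} the sorted pair $a<b$ of completion times has density $w+w'$, where
$$w=g(a-u)g(b-v),\qquad w'=g(b-u)g(a-v).$$
The two arguments of $g$ in $w$ lie between those in $w'$ and have the same sum. Log-concavity gives $w\ge w'$. Given $(a,b)$, the better alternative $\Gamma(a,b)$ has probability $w/(w+w')$ on the left of \eqref{eq:K}, and $w'/(w+w')$ on the right. This proves \eqref{eq:K}.

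Finally, put $u'=y\vee t_n$ and $v'=x\vee t_{n'}$. Then $x\vee t_n\le\min(u',v')$ and $y\vee t_{n'}=\max(u',v')$. Hence
\begin{align*}
H(x,y)&\lest K\big(\min(u',v'),\max(u',v')\big)\\
&\lest K(u',v')=H(y,x).
\end{align*}
\end{IEEEproof}

This is the only direct use of log-concavity. We show next that moving a server out of turn does not help.

\begin{lemma}\label{lem:turn}
If $Q(L)$ holds, $|\xi|\le L$ and $j$ is active, then $F(\xi)\lest F_j(\xi)$.
\end{lemma}
\begin{IEEEproof}
We use induction on $|\xi|$. Let $i$ be an active server with smallest free time. By Lemma~\ref{lem:dual} we may assume $j\ne i$. Let $F_{ij}$ be the profile obtained by moving $i$, then $j$, and then running $\WF$. Define $F_{ji}$ likewise.

Lemma~\ref{lem:dual} and the induction hypothesis give $F(\xi)\lest F_{ij}$. After $j$ has moved, $i$ still has the smallest free time among active servers. So $F_j(\xi)$ has the law of $F_{ji}$. It remains to show that $F_{ij}\lest F_{ji}$.

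Compute $\tau_i$ and $\tau_j$ in the original matroids. Say that there is a {\em collision at $n$} if $\tau_i=\tau_j=n\le N$ and $\{i,j\}$ is dependent in $M_n$.

Without a collision, neither move changes the request found by the other. Contractions commute, so both orders give the same result if each server is given the same service time in both.

Now condition on a collision at $n$. This event concerns only $M_1,\dots,M_n$. The first mover takes a block of request $n$, which makes the second mover a loop of that request. The second mover continues to the first $n'>n$ at which it is not a loop, possibly $n'=\infty$.

For $l\le n$, both servers end up removed from $M_l$ by contraction, with the same result in either order. For $l>n$, both belong to $E_l$, and the law of $M_l$ is invariant under exchanging them. Rename the first mover 1 and the second mover 2. Then $n'$ and the remaining matroids have the same joint law in both orders.

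Condition also on $n'$. The conditioning event is an intersection of events concerning single matroids, each symmetric in the servers that remain in that matroid. What remains is therefore a smaller staggered system, with the same release indices and matroid laws in both orders. The conditional laws of $F_{ij}$ and $F_{ji}$ are those of $H(x_i,x_j)$ and $H(x_j,x_i)$. Since $x_i\le x_j$, Lemma~\ref{lem:pair} applies.
\end{IEEEproof}

Now let $\xi$ have $p_1=n+1\le p_2$. Define $J(x,y)$ like $H(x,y)$, except that only server 1 receives an initial block, which belongs to request $n$. Server 2 keeps its free time $y$. The next lemma says that this block should go to the server that is free earlier.

\begin{lemma}\label{lem:one}
If $Q(L)$ holds, $|\xi|\le L$ and $x\le y$, then $J(x,y)\lest J(y,x)$.
\end{lemma}
\begin{IEEEproof}
We use induction on $|\xi|$. If server 2 is inactive, this is Lemma~\ref{lem:pair} with $n'=\infty$. Assume that it is active.

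Suppose that some active server $i\notin\{1,2\}$ has $x_i<x$, and choose one with smallest free time. It has the smallest free time among active servers on both sides, whatever the service time of the initial block. Move it on both sides, with the same outcome. By Lemma~\ref{lem:dual} neither law changes, and the induction hypothesis applies.

Otherwise, move server 2 on both sides and condition on $\tau_2=n'$. The two profiles become $H(x,y)$ and $H(y,x)$, which are ordered by Lemma~\ref{lem:pair}. In $J(y,x)$, server 2 had the smallest free time among active servers, so the move preserves the law. In $J(x,y)$, the move can only increase the profile stochastically, by Lemma~\ref{lem:turn}. The result follows.
\end{IEEEproof}

\begin{proposition}\label{prop:Q}
$Q(L)$ holds for every $L\ge0$.
\end{proposition}
\begin{IEEEproof}
If $p_i=p_j$, the two laws are equal. This covers $L=0$. Assume $Q(L)$, and let $|\xi|=L+1$, $p_i<p_j$ and $x_i<x_j$. Put $n=\min_l p_l$.

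If $n<p_i$, request $n$ involves neither $i$ nor $j$. Make the same request move in $\xi$ and $\xi^{ij}$, and apply $Q(L)$.

Let $n=p_i$. All servers of $E_n$ have release index $n$, and $j\notin E_n$. Let $y_1\le\dots\le y_r$ be the free times in $E_n$ lying strictly between $y_0=x_i$ and $y_{r+1}=x_j$. Let $\xi_a$ be the system in which $j$ has free time $y_a$, and the other free times of $E_n\cup\{j\}$ are placed on $E_n$. How they are placed does not affect the law of $F(\xi_a)$. We can take $\xi_{r+1}=\xi$ and $\xi_0=\xi^{ij}$. It suffices to compare consecutive systems in this chain, so we may assume $r=0$.

One scanning order of $E_n$ is then valid for both $\xi$ and $\xi^{ij}$. Make the request move in both with the same $M_n$, so that the same basis $B$ is chosen. Condition on $B$ and on common service times for $B\setminus\{i\}$. The remaining systems have size at most $L$, with $p_i=n+1\le p_j$. If $i\notin B$, apply $Q(L)$. If $i\in B$, apply Lemma~\ref{lem:one} with $i$ and $j$ as servers 1 and 2.
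\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\PP_n$ follow $\PP$ for the first $n$ requests and $\WF$ afterwards. Then $\PP_0=\WF$ and $\PP_N=\PP$. It suffices to show that $F^{\PP_{n-1}}\lest F^{\PP_n}$.

Condition on the history up to and including the choice of a basis $B'$ by $\PP$ for request $n$. Let $B$ be the basis that $\WF$ would choose. For every initial segment $I$ of the scanning order,
$$|B\cap I|=\operatorname{rank}(I)\ge|B'\cap I|.$$
Hence the $l$th server of $B\setminus B'$ precedes the $l$th server of $B'\setminus B$, for every $l$ \cite{Gal68}.

Pass from $B'$ to $B$ by making these replacements one at a time. The intermediate sets need not be bases, since they serve only to define profiles. At each step, condition on the service times of the other blocks of request $n$. The future is a staggered system with all release indices equal to $n+1$. The step moves one block to a server whose free time is no larger. By Proposition~\ref{prop:Q} and Lemma~\ref{lem:one}, it does not increase the profile in the order $\lest$. \hfill$\blacksquare$

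\section{General Service Times}\label{sec:general}

Theorem~\ref{thm:converse} concerns the joint law of the whole profile. In view of \cite{Fos80,Dal87}, one might still expect $\WF$ to minimize the expected number of late blocks for every $G$. This is false.

\begin{theorem}\label{thm:counter}
Let $m=3$, with initial workloads $(0,1,7)$. Let $25$ requests arrive at time $0$, each for a single chunk stored on two random servers. Let
$$G=(1-2\epsilon)\delta_4+\epsilon\,\delta_{194}+\epsilon\,\delta_{200}.$$
For all small enough $\epsilon>0$, some policy has a strictly smaller expected number of requests waiting more than $200$ time units than $\WF$.
\end{theorem}

The better policy differs from $\WF$ in a single decision, where it chooses the more loaded server. Over a bounded number of requests per server, such gains are negligible in a large cluster.

\begin{theorem}\label{thm:general}
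Let $G$ be arbitrary. Put $\alpha=\max_n\alpha_n$ and $\nu=\alpha N/m$. For every policy $\PP$ and every $t$,
$$E\,S^{\WF}(N,t)\le E\,S^{\PP}(N,t)+2\alpha^2\nu^2e^{4\nu}.$$
The same bound holds with $C$ in place of $S$.
\end{theorem}

For fixed $\alpha$ and $\nu$, the gap is a fraction $O(1/m)$ of all blocks. Both theorems are proved in the Appendix.

\section{Conclusions}\label{sec:concl}

Under uniform placement on distinct servers and i.i.d.\ service times, log-concavity is exactly the condition for water-filling to be pathwise optimal in all finite clusters. When it holds, the delivery policy and the linear code can be chosen together for every criterion in Corollary~\ref{cor:metrics}: use an MDS code of the largest permitted length, and read from the least loaded servers.

Several questions remain. Our proof does not cover files with several blocks on one server, nor blocks of a file that share one random size; both are allowed in \cite{SBB17}. We do not know whether $\WF$ minimizes the mean block delay for every $G$. Finally, the example in Section~\ref{sec:comp} shows that minimizing the mean delay of multi-chunk files, when they may be delivered out of order, requires a different policy.

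\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:mono}}

At each request, list $E_n$ by increasing free time in both systems. Use the same matroid on list positions and the same service time at each position.

The list of $\xi$ stays componentwise below that of $\xi'$. Indeed, this relation is preserved by \eqref{eq:rec}, by appending newly released servers, and by sorting. All starts and completions are therefore ordered.

Fix $t\ge t_N$ and consider $\sum_i(x_i'-t)^+-\sum_i(x_i-t)^+$. Initially it equals $(x'-t)^+-(x-t)^+$. Raising a free time to $t_n\le t$ does not change it. Adding the same $\sigma$ to an ordered pair of free times cannot decrease it, by convexity. This gives the bound on $R$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:converse}}

Fix $\eta>0$ and $u<v$. Put $\gamma(z)=e^{-z^2/(2\eta^2)}$ and
$$h(x,y)=\gamma(u-y)\gamma(v-x)-\gamma(u-x)\gamma(v-y).$$
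The function $h$ is antisymmetric. Since $\gamma$ is log-concave, $h(x,y)\le0$ for $x\le y$. Let $b$ be a primitive of $z\mapsto|\gamma'(u-z)|+|\gamma'(v-z)|$, and set
$$\Psi(x,y)=h(x,y)+b(x)+b(y).$$
Then $\Psi$ is bounded, Lipschitz and nondecreasing in each variable. Also, $\Psi(x,y)\le\Psi(y,x)$ for $x\le y$.

Let $c=(c_1,c_2)$ and $c'$ be the completion times in two runs with $F\le F'$. Then $c_1\le c_1'$, $\min c\le\min c'$ and $\max c\le\max c'$. Either $c_2\le c_2'$, or else $c_1\le c_2'<c_2\le c_1'$. In the first case $\Psi(c)\le\Psi(c')$ by monotonicity. In the second, $\Psi(c)\le\Psi(c_2',c_1')\le\Psi(c')$.

Take initial workloads $(0,\delta)$. Under $\WF$ the completion times are $(\sigma,\min(\sigma,\delta)+\sigma')$. This differs from $(\sigma,\delta+\sigma')$ by at most $\delta$, and only on the event $\{\sigma<\delta\}$, whose probability tends to $0$ with $\delta$. The policy that uses server 2 and then server 1 gives $(\delta+\sigma,\sigma')$. The hypothesis therefore implies
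$$E\Psi(\sigma,\delta+\sigma')\le E\Psi(\delta+\sigma,\sigma')+o(\delta).$$
The terms in $b$ cancel. With $f(z)=E\gamma(z-\sigma)$, antisymmetry gives
$$f(u-\delta)f(v)-f(u)f(v-\delta)\le o(\delta).$$
Dividing by $\delta$ and letting $\delta\downarrow0$ yields $f'(v)/f(v)\le f'(u)/f(u)$.

As $u<v$ and $\eta$ were arbitrary, every Gaussian smoothing of $G$ is log-concave. Log-concave laws, point masses included, are closed under weak limits \cite{DJ88}. Letting $\eta\downarrow0$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:counter}}

Let $\PP$ send request 1 to server 2 if its chunk is stored on $\{1,2\}$, and follow $\WF$ in all other decisions. Condition on this placement of request 1.

{\em Reduction to one event.} The free times of server 1 are even, and those of the other servers are odd. Raise the initial workload of server 1 to $1$ and break ties in its favor. No decision changes. The count $S(25,200)$ increases by the indicator of the event $Z$ that server 1 originally started a block at time exactly $200$. In the modified system, servers 1 and 2 start level, so both policies give the same law of the profile. It therefore suffices to show that $Z$ is more likely under $\PP$.

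With at most $25$ blocks, $Z$ requires the first service time of server 1 to be $200$. Attach an i.i.d.\ sequence of service times to each server and condition on this value. Then $Z$ is the event that server 1 receives a second block.

Call a service time of server 2 or 3 {\em long} if it is not $4$. Without a long time, the free times of these servers stay at most $107$, and $Z$ fails. The conditional probability of $Z$ is thus $\epsilon w+O(\epsilon^2)$, with $w$ computed as follows. Take the run without long times. For each block served by server 2 or 3, and each of the two long values, give that value to this block alone and record whether $Z$ occurs. Then $w$ is the expected number of occurrences. We show that $w^{\WF}<w^{\PP}$.

{\em Contribution of one block.} Put $\theta=2/3$ and $b_r(l)=\Pr(\mathrm{Bin}(l,1/3)\ge r)$. Then $b_1(l)=1-\theta^l$ and
$$d(l):=b_1(l)-b_2(l)=l\theta^l/2.$$
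Suppose that server $j$ has received the long block, server 1 has free time $200$, and $l$ unconditioned requests remain. Only requests stored on $\{1,j\}$ go to server 1 or server $j$. So $Z$ has probability $b_r(l)$, where $r-1$ is the number of further blocks that $j$ can start before time $200$. Summing over the two long values, a block that starts at time $s$ contributes
$$\begin{cases}b_1(l)+b_3(l),&s=1,\\ b_1(l)+b_2(l),&s=5,\\ 2b_1(l),&s\ge7.\end{cases}$$

{\em Comparison of the policies.} Let $n=24$. Let $q$ be the number of consecutive requests, starting from request 2, whose placement avoids server 2 (under $\WF$) or server 1 (under $\PP$). In both cases, a value $q<n$ has probability $\theta3^{-q}$, and $q=n$ has probability $3^{-n}$. For $q=0$ the contributions under the two policies are equal. Let $1\le q<n$ and $l=n-q-1$.

Under $\WF$, these $q$ requests go to server 3. Each of the first $q-1$ contributes $2$, since a long time sends the next request to server 1. The last contributes $2b_1(l)$. The following request starts on server 2 at time $1$ and contributes $b_1(l)+b_3(l)$.

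Under $\PP$, request 1 contributes $b_1(l)+b_3(l)$. The first of the $q$ requests starts at time $5$ and contributes $b_1(l)+b_2(l)$. The others contribute $2b_1(l)$ each. The following request goes to server 1.

Under both policies, the $a$th of the last $l$ requests contributes $2b_1(l-a)$, with one exception. Under $\WF$, the first of them that can use server 2 starts at time $5$, and contributes $d(l-a)$ less. This is the $a$th with probability $2\cdot3^{-a}$.

Given $q$, the contribution under $\WF$ minus that under $\PP$ is therefore
\begin{multline*}
2(q-1)\theta^l+d(l)-\sum_{a=1}^l2\cdot3^{-a}d(l-a)\\
=\theta^l\big(2q-l/2-2^{1-l}\big),
\end{multline*}
where we used $\sum_{a=1}^l2^{-a}(l-a)=l-2+2^{1-l}$. For $q=n$ the difference is at most $2n$. Averaging over $q$, and keeping the term $-l/2$ only for $q=1$, we obtain
\begin{align*}
w^{\WF}-w^{\PP}&\le\theta^n\Big(\sum_{q\ge1}2q\,2^{-q}-\frac{n-2}{4}+2n\,2^{-n}\Big)\\
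&\le\theta^n(4-5.5+1)<0 .
\end{align*}
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\varphi_n(r)$ be the expected rank in $M_n$ of a fixed set of $r$ servers, extended linearly between integers. Its increments lie in $[0,\alpha/m]$, and it is concave because rank is submodular. Consecutive increments differ by at most the probability that two given servers both hold blocks. This probability is at most $\kappa=\alpha^2/m^2$. Thus $\varphi_n(r)+\kappa r^2/2$ is convex on the integers. For an integer-valued random variable $r$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\varphi_n(Er)-\tfrac\kappa2\operatorname{Var}r\le E\varphi_n(r)\le\varphi_n(Er).
\end{equation}

Let $A_n(t)$ count the blocks of the first $n$ requests that start by time $t$. Let $r_n(t)$ count the servers with free time at most $t$ after these requests. For $t\ge t_n$, a block lowers this count exactly when it starts by $t$ and completes after $t$. Hence
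\begin{equation}\label{eq:r}
r_n(t)=r_0(t)-A_n(t)+(G*A_n)(t)+Z_n(t).
\end{equation}
Here $(G*A)(t)=\int A(t-u)\,G(du)$, and $Z_n(t)$ is a zero-mean martingale in $n$ whose increments have variance at most $\alpha^2/4$.

For $t<t_{n+1}$ we have $A_{n+1}(t)=A_n(t)$. For $t\ge t_{n+1}$, the conditional mean of $A_{n+1}(t)-A_n(t)$ is at most $\varphi_{n+1}(r_n(t))$, with equality under $\WF$.

Put $D_n=EA_n^{\PP}-EA_n^{\WF}$. For $t\ge t_{n+1}$, \eqref{eq:jensen} and \eqref{eq:r} give
\begin{multline*}
D_{n+1}(t)\le(1-\lambda)D_n(t)+\lambda\,(G*D_n)(t)\\
+\tfrac\kappa2\operatorname{Var}r_n^{\WF}(t),
\end{multline*}
where $\lambda\in[0,1]$ is a difference quotient of $\varphi_{n+1}$. Consequently,
\begin{equation}\label{eq:D}
\sup_tD_N(t)\le\frac\kappa2\sum_{n=1}^{N-1}\sup_{t\ge t_n}\operatorname{Var}r_n^{\WF}(t).
\end{equation}

To bound the variance, take two independent runs of $\WF$ and mark the second with primes. Let $\rho_n=\sup_{t\ge t_n}\|r_n(t)-r_n'(t)\|_2$, with $\rho_0=0$, and let $\beta=\alpha\sqrt{N/2}$. The martingale part of $A_n(t)$ also has increments of variance at most $\alpha^2/4$. Therefore
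$$\sup_t\|A_n(t)-A_n'(t)\|_2\le\beta+\frac\alpha m\sum_{j<n}\rho_j .$$
By \eqref{eq:r}, $\rho_n\le3\beta+(2\alpha/m)\sum_{j<n}\rho_j$. Gronwall's inequality gives $\rho_n\le3\beta e^{2\nu}$. So, for $t\ge t_n$,
$$\operatorname{Var}r_n^{\WF}(t)\le\rho_n^2/2\le\tfrac94\alpha^2Ne^{4\nu}.$$
The right side of \eqref{eq:D} is thus at most $\frac98\alpha^2\nu^2e^{4\nu}$. Since $S(N,t)=\sum_nk_n-A_N(t)$, the bound for $S$ follows. The bound for $C$ follows from $EC(N,\cdot)=G*ES(N,\cdot)$. \hfill$\blacksquare$

\end{document}
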